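# The Label Cost of Betting That at Least One Subgroup Improves

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenzer, Tolochinsky and Romano test whether a success probability has increased in at least one subgroup by refitting a predictor on each batch and betting on its predictions. Their e-statistic has non-trivial power provided that no subgroup gets worse. We determine the price of removing this proviso. With $k$ subgroups and a relative gain $\varepsilon$, the least number of labels per batch is
$$(1+o(1))\,k\log k\;\Lambda\big(2k\operatorname{arsinh}\sqrt\varepsilon\big)$$
as $k\to\infty$, uniformly in $\varepsilon$, where $\Lambda$ is given explicitly by elliptic integrals. The lower bound holds for every learner, every score function and any amount of unlabeled data. An imputed e-statistic attains it. For fixed subgroup sizes, we give an exact criterion for every $k$. As an application, we show that the intersection of $k$ majorities on $m\ge k^5$ bits each has threshold degree $\Theta(k\log k\log m)$, so the construction of Beigel, Reingold and Spielman is optimal in both parameters.

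## 1 Introduction

Many comparisons with a reference system ask whether the new system is better somewhere. For example, a fine-tuned language model may be worth keeping if it beats the deployed model on one category of questions, even though it has become worse on others. Let $X\in\{1,\dots,k\}$ be the category, let $Y\in\{0,1\}$ indicate a correct answer, and write $\theta_j=P(Y=1\mid X=j)$. Given reference values $\theta^{\rm null}_j\in(0,1)$ and a relative gain $\varepsilon>0$, consider
$$
\begin{aligned}
(\mathcal P)\qquad H_0:\ &\theta_j\le\theta^{\rm null}_j\ \text{ for all } j,\\
H_1(\varepsilon):\ &\theta_j\ge(1+\varepsilon)\theta^{\rm null}_j\ \text{ for at least one } j.
\end{aligned}
$$

Tenzer et al. (2026) study this question under concept shift, where the law $P_X$ is fixed. At each step they fit a predictor on $n$ fresh labeled points and bet on its predictions for $N$ unlabeled points. For binary $X$, they show that their e-statistic is valid for $H_0$ (their Appendix D). They also show that it has non-trivial power when one subgroup improves and none deteriorates (their Theorem 4.2). Mixed alternatives, with gains in some subgroups and losses in others, are not covered. The method performs poorly on such an alternative in their Appendix F.4, which they attribute to the choice of score function.

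Without mixed alternatives, one label suffices for every $k$ and $\varepsilon$: take the statistic $Y/\mathbb E_{\theta^{\rm null}}Y$. We therefore ask: *can a better learner, a better score or more unlabeled data extend the power guarantee to all of $H_1(\varepsilon)$, and how many labels does this take?*

### Preview of Our Results and Main Contributions

Our first contribution, in Section 3, is the asymptotically exact batch size at which the extension becomes possible. Below it, no choice of learner or score works. The batch size is logarithmic in $k$ for fixed $\varepsilon$, and its form changes at $\varepsilon\asymp k^{-2}$. We obtain the leading constant on both sides of this transition and throughout it.

Our second contribution, in Section 4, is a necessary and sufficient condition for batches with prescribed subgroup sizes. It is not asymptotic, and it covers $2\times2$ tables.

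Finally, Section 5 applies the lower bound to the sign-representation of Boolean functions by polynomials.

## 2 Background and related work

### 2.1 Testing by betting: e-statistics and non-trivial power

A batch consists of $n$ i.i.d. labeled points $D$ and $N$ independent unlabeled points. Throughout, $P_X$ is known and has full support. A *statistic* is a nonnegative function $e$ of the batch and of independent auxiliary randomness, such as datasets simulated from $\theta^{\rm null}$. It is *valid* if $\mathbb E_\theta e\le1$ for all $\theta\in H_0$. It has *non-trivial power* at $\theta$ if $\mathbb E_\theta e>1$.

The imputed e-statistics of Tenzer et al. are special cases. A learner fitted on $D$ produces predictions $\tilde Y\in\{0,1\}^N$. These are scored by $K(\tilde Y)=\sum_l\psi(\tilde Y_l)$, with $\psi$ positive and strictly increasing. The population and soft-rank versions are
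$$
e=\frac{K(\tilde Y)}{\mathbb E_{\theta^{\rm null}}K(\tilde Y)},\qquad
\breve e=\frac{(M+1)K(\tilde Y)}{K(\tilde Y)+\sum_{l=1}^MK(\tilde Y^l)},
$$
where $\tilde Y^1,\dots,\tilde Y^M$ come from simulated null batches.

### 2.2 Related work

Lehmann (1952) showed that one-sided multiparameter hypotheses may admit no non-trivial unbiased test. Zhang et al. (2024) characterize the existence of powered e-values. The closest statistical work is McCormack (2025), who describes unbiased tests for multinomial data through separating polynomials and studies the least sample size at which they exist. Our Proposition 3.1 is a version of that correspondence.

The resulting degree problem is familiar from intersections of halfspaces. Beigel et al. (1995) combined Newman's rational approximants to obtain degree $O(k\log k\log(1/\varepsilon))$. Klivans and Servedio (2008) used this construction, and also Chebyshev polynomials of degree $O(\log k/\sqrt\varepsilon)$. Sherstov (2014) studied one-sided rational approximation with separate numerator and denominator degrees. Our upper bound optimizes this known type of construction, in the spirit of the potential theory of Levin and Saff (1994).

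For lower bounds, Minsky and Papert (1969) give $\Omega(k)$ for the intersection of $k$ sufficiently large majorities. Sherstov (2013) proved the tight bound $\Omega(\log m)$ for two majorities on $m$ bits, improving on O'Donnell and Servedio (2010). Sherstov (2014) amplifies such bounds to $k$ copies using products of dual measures; see also Bun et al. (2019). One step of our proof uses such a product too. We know of no published lower bound of the full order $k\log k\log m$, nor of one that identifies the leading constant.

## 3 Our Result: The Cost of Mixed Alternatives

Let $n^*(k,\varepsilon)$ be the least $n$ for which some valid statistic has non-trivial power at every $\theta\in H_1(\varepsilon)$.

### 3.1 Batch Mode: From E-Statistics to Polynomials

**Proposition 3.1.** *For every $N$, the number $n^*(k,\varepsilon)$ is the least total degree of a polynomial $p(\theta)$ with $p\le0$ on $H_0$ and $p>0$ on $H_1(\varepsilon)$. With $n^*(k,\varepsilon)+2$ labels, there is a learner for which $e$ and $\breve e$ are valid and have non-trivial power throughout $H_1(\varepsilon)$, for all $N,M\ge1$.*

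The proof is in Appendix B.1.

### 3.2 The Minimal Batch Size

Logarithms are natural. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kinds, as functions of the modulus $\kappa$, and put $\kappa'=\sqrt{1-\kappa^2}$. Define
$$
\Lambda(x)=\min_{0<\kappa\le1}\ \frac1{\mathsf E(\kappa)}\left(\frac\kappa x+\frac{\mathsf K(\kappa')-\mathsf E(\kappa')}{\pi}\right).\tag{1}
$$

**Theorem 3.2.** *Fix $\delta\in(0,1]$ and suppose that $\theta_j^{\rm null}\le1/(1+\delta)$ for all $j$. As $k\to\infty$, uniformly in $0<\varepsilon\le\delta/2$, in $P_X$ and in $\theta^{\rm null}$,*
$$
n^*(k,\varepsilon)=(1+o(1))\,k\log k\;\Lambda\big(2k\operatorname{arsinh}\sqrt\varepsilon\big).
$$
*In particular,*
$$
n^*(k,\varepsilon)\sim
\begin{cases}
\dfrac{\log k}{2\operatorname{arsinh}\sqrt\varepsilon}&\text{if }k^2\varepsilon\to\infty,\\[3mm]
\dfrac{k\log k}{\pi^2}\,\log\dfrac1{k^2\varepsilon}&\text{if }k^2\varepsilon\to0.
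\end{cases}
$$

The two terms in (1) are two ways of spending labels. The construction adds up one rational function per subgroup and clears denominators. A pole at infinity then costs one label, whereas a finite pole costs $k$ labels.

The main work is to show that no interaction between subgroups does better. We penalize the distance of each coordinate from its reference value. The sign constraints force almost all coordinates of a penalized near-maximizer to overcome the penalty, which uses up degree. We then show that this degree is unavailable for rapid growth in the remaining coordinates, so the two costs add. The proof is in Appendices B.2–B.4.

### 3.3 Sequential E-process

**Corollary 3.3.** *Let $n<n^*(k,\varepsilon)$, and let $e_1,e_2,\dots$ be the values of one valid statistic on independent batches. There is a $\theta\in H_1(\varepsilon)$ such that, for all $\alpha\in(0,1)$ and all predictable stakes $\beta_t\in[0,1]$,*
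$$
P_\theta\Big(\exists T:\ \prod_{t\le T}(1-\beta_t+\beta_te_t)\ge1/\alpha\Big)\le\alpha .
$$

Indeed, some $\theta\in H_1(\varepsilon)$ has $\mathbb E_\theta e\le1$, and Ville's inequality applies under this $\theta$.

The same conclusion holds for a valid population imputed statistic with a fixed learner and a score $\psi$ tuned online. In that case $e_t-1$ is a predictable nonnegative multiple of the centered mean prediction, so a single $\theta$ defeats every tuning rule.

## 4 Exact Power Analysis for Fixed Subgroup Sizes

Suppose now that a batch contains exactly $n_j\ge1$ labels from subgroup $j$. Here the natural effect size is the odds ratio $o_j\in[0,\infty]$ of $\theta_j$ to $\theta_j^{\rm null}$.

Define the modular function $\lambda(\tau)=\kappa^2$, where $\mathsf K(\kappa')/\mathsf K(\kappa)=\tau$. It decreases from $1$ to $0$ on $(0,\infty)$. It satisfies $\lambda(\tau)+\lambda(1/\tau)=1$, and $\lambda(\tau)\sim16e^{-\pi\tau}$ as $\tau\to\infty$.

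**Theorem 4.1.** *Let $\Gamma>1$ and define $\tau$ by $\lambda(\tau)=1/\Gamma$. A valid statistic with non-trivial power whenever $\max_jo_j\ge\Gamma$ exists if and only if*
$$
\sum_{j=1}^k\lambda(n_j\tau)<1 .
$$
*For a $2\times2$ table, this is equivalent to $1-1/\Gamma>\lambda(\sqrt{n_1n_2})$.*

Thus, in a $2\times2$ table, one label per subgroup covers exactly the thresholds $\Gamma>2$. No finite batch covers every improvement. The proof is in Appendix B.5.

## 5 Application: Intersections of Majorities

The threshold degree $\deg_\pm f$ of a Boolean function is the least degree of a real polynomial that is positive where $f$ is true and negative where $f$ is false. Let $\mathrm{AND}_k\circ\mathrm{MAJ}_m$ be the conjunction of $k$ majorities on disjoint sets of $m$ bits.

**Corollary 5.1.** *As $k\to\infty$, uniformly over odd $m\ge k^5$,*
$$
(1-o(1))\frac{k\log k}{\pi^2}\log\frac m{k^4}\ \le\ \deg_\pm(\mathrm{AND}_k\circ\mathrm{MAJ}_m)\ \le\ (1+o(1))\frac{k\log k}{\pi^2}\log\frac m{k^2}.
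$$

Together with the results of Beigel et al. (1995) and Sherstov (2013) for bounded $k$, this gives $\Theta(k\log k\log m)$ for all $k\ge2$ and odd $m\ge k^5$. If $k\to\infty$ and $\log m/\log k\to\infty$, the leading constant is $1/\pi^2$. The proof is in Appendix B.6.

## 6 Conclusions and Future Work

We determined the batch size at which betting on predictions can have non-trivial power against every gain of a given size. Under concept shift with known $P_X$, unlabeled data do not change this threshold.

One limitation is that non-trivial power is a weak requirement. This strengthens the lower bound, but the learner attaining it is artificial, and its expected gain may be tiny. Another is that Corollary 3.3 concerns a fixed batch statistic. A process that keeps separate evidence for each subgroup across batches can be consistent, although Theorem 3.2 still applies to its total number of labels at any fixed time.

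It remains to find the error term in Theorem 3.2, and the constant in Corollary 5.1 when $m$ is polynomial in $k$.

## References

- Akhiezer, N. I. (1990). *Elements of the Theory of Elliptic Functions.* AMS.
- Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. *J. Comput. Syst. Sci.* 50.
- Bun, M., Mande, N. S. and Thaler, J. (2019). Sign-rank can increase under intersection. arXiv:1903.00544.
- Hille, E., Szegő, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3.
- Klivans, A. R. and Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.* 74.
- Lehmann, E. L. (1952). Testing multiparameter hypotheses. *Ann. Math. Statist.* 23.
- Levin, A. L. and Saff, E. B. (1994). Optimal ray sequences of rational functions connected with the Zolotarev problem. *Constr. Approx.* 10.
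- McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
- Minsky, M. and Papert, S. (1969). *Perceptrons.* MIT Press.
- O'Donnell, R. and Servedio, R. A. (2010). New degree bounds for polynomial threshold functions. *Combinatorica* 30.
- Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.* 42. arXiv:0910.1862.
- Sherstov, A. A. (2014). Breaking the Minsky–Papert barrier for constant-depth circuits. *STOC.*
- Tenzer, Y., Tolochinsky, E. and Romano, Y. (2026). Semi-supervised hypothesis testing by betting on predictions. *ICML.* arXiv:2605.28533.
- Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.* 52.

## A Background

### A.1 Polynomial inequalities

Let $f$ be a polynomial of degree at most $n\ge1$, and let $I$ be an interval. We use three classical facts.

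**(P1)** The Bernstein–Walsh inequality gives $|f(z)|\le6^n\max(1,|z|)^n\max_{[0,1]}|f|$ for $z\in\mathbb C$. In particular, each coefficient of $f$ is at most $6^n\max_{[0,1]}|f|$ in absolute value. For a polynomial of total degree at most $n$, its supremum norm on $[-1,1]^r$ is at most $6^n$ times its supremum norm on $[-1,0]^r$. To see this, restrict to lines through the center of the smaller cube.

**(P2)** Markov's inequality gives $\int_I|f|\ge|I|\max_I|f|/(4n^2)$.

**(P3)** There is an absolute constant $C$ with $\int_I|f'|\le Cn^2|I|^{-1}\int_I|f|$ (Hille et al., 1937).

### A.2 An equilibrium measure

For $0<\kappa<1$, write $\mathsf E=\mathsf E(\kappa)\in[1,\pi/2]$ and define
$$
d\sigma(w)=\frac1{\pi\mathsf E}\sqrt{\frac{1-w^2}{w^2-\kappa^2}}\,dw,\qquad \kappa<w<1 .
$$
Set $\sigma=0$ when $\kappa=1$. Write $|\sigma|$ for the total mass.

**Lemma A.1.** *We have $|\sigma|=(\mathsf K(\kappa')-\mathsf E(\kappa'))/(\pi\mathsf E)$ and $\int w\,d\sigma\le1/4$. The function*
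$$
\Psi(z)=\frac{\operatorname{Re}z}{\mathsf E}+\int\log\Big|\frac{w+z}{w-z}\Big|\,d\sigma(w)
$$
*equals $1$ on $[\kappa,1]$ and is at least $1$ on $[1,\infty)$.*

*Proof.* The case $\kappa=1$ is immediate. Otherwise, the substitution $w^2=1-\kappa'^2\sin^2\phi$ gives the mass, and gives $\int w\,d\sigma=\kappa'^2/(4\mathsf E)$.

Let $\chi(z)=\sqrt{(1-z^2)/(\kappa^2-z^2)}$, analytic off $\pm[\kappa,1]$ and tending to $1$ at infinity. Cauchy's formula gives
$$
\frac{\chi(z)}{\mathsf E}=\frac1{\mathsf E}+\int\Big(\frac1{w+z}+\frac1{w-z}\Big)d\sigma(w).
$$
Hence $\Psi(z)=\operatorname{Re}\int_0^z\chi/\mathsf E$. Finally, $\int_0^\kappa\chi=\mathsf E$, while $\chi$ is imaginary on $(\kappa,1)$ and positive on $(1,\infty)$. ∎

Thus $\Lambda(x)=\min_\kappa\{\kappa/(x\mathsf E)+|\sigma|\}$. The standard expansions of $\mathsf K$ and $\mathsf E$ give $|\sigma|=\frac2{\pi^2}\log(1/\kappa)+O(1)$. The mass is continuous in $\kappa$ and vanishes only at $\kappa=1$. The ratio $\kappa/\mathsf E$ increases from $0$ to $1$. Consequently,
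$$
\Lambda(x)\le\frac1x,\qquad \Lambda(x)\sim\frac1x\ \ (x\to\infty),\qquad \Lambda(x)\sim\frac2{\pi^2}\log\frac1x\ \ (x\to0).\tag{2}
$$
This gives the two special cases in Theorem 3.2.

## B Proofs

Throughout, put
$$
u_j=\theta_j/\theta_j^{\rm null}-1,\qquad L=\log k,\qquad a=\operatorname{arsinh}\sqrt\varepsilon,\qquad x=2ka .
$$
In these coordinates, $H_0$ is the cube $[-1,0]^k$.

### B.1 Proof of Proposition 3.1

Let $e$ be valid. Given $D$, the remaining randomness has a law that does not depend on $\theta$. Every value of $D$ has positive probability under $\theta^{\rm null}$, so $\mathbb E[e\mid D]$ is finite. Therefore $\mathbb E_\theta e-1$ is a polynomial of total degree at most $n$.

Conversely, $Y\mathbf 1\{X=j\}/P_X(j)$ is unbiased for $\theta_j$. Multiplying such terms over distinct observations shows that every polynomial $p$ of degree at most $n$ has a bounded unbiased estimator $\hat p(D)$. For small $c>0$, the statistic $1+c\hat p$ is nonnegative and has mean $1+cp$.

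For the last claim, replace $p$ by $p\cdot\sum_ju_j^2$, which vanishes at $\theta^{\rm null}$. Let the learner output the constant classifier $1$ with probability $1/2+c\hat p(D)$, and the constant classifier $0$ otherwise. Both $\mathbb E_\theta e$ and $\mathbb E_\theta\breve e$ are strictly increasing affine functions of $1/2+cp(\theta)$. Both equal $1$ at $\theta^{\rm null}$, the second by exchangeability. ∎

### B.2 Proof of Theorem 3.2: the upper bound

Let $\kappa$ attain the minimum in (1), and set
$$
t=L/2+\sqrt L,\qquad d=\lfloor t|\sigma|\rfloor,\qquad m=\lceil t\kappa/(2a\mathsf E)\rceil .
$$
Choose $w_1,\dots,w_d$ with $t\sigma([\kappa,w_l])=l$. Uniformly in $\kappa$ and $\zeta>0$,
$$
\sum_l\log\Big|\frac{w_l+\zeta}{w_l-\zeta}\Big|\ge t\int\log\Big|\frac{w+\zeta}{w-\zeta}\Big|\,d\sigma(w)-O(\log t).\tag{3}
$$
To verify this, truncate the kernel at height $2\log t$. The truncated kernel vanishes at $0$ and $\infty$ and has total variation $4\log t$. The counting function of the nodes differs from the distribution function of $t\sigma$ by at most $1$. So the truncated sum and integral differ by at most $4\log t$.

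The original kernel exceeds $s\ge1$ on an interval of logarithmic length $O(e^{-s})$. In the variable $\log w$, the density of $\sigma$ is at most $(1-\kappa^2/w^2)^{-1/2}$, so this interval has mass $O(e^{-s/2})$. Truncation therefore changes the integral against $t\sigma$ by $O(1)$, which proves (3).

Put $z=\sqrt{u/(1+u)}$ and $z_l=w_l\tanh(a)/\kappa$, and define
$$
\Phi(z)=\Big(\frac{1+z}{1-z}\Big)^m\prod_{l=1}^d\frac{z_l+z}{z_l-z}.
$$
Since $\Phi(-z)=1/\Phi(z)$, we can write $(\Phi+1/\Phi)/2=A(u)/C(u)$. Here $C(u)=\prod_l(z_l^2(1+u)-u)$, and $A$ is a real polynomial of degree at most $m+d$.

For $-1<u\le0$, the number $z$ is imaginary and $|\Phi|=1$. Hence $A^2\le C^2$ on $[-1,0]$.

For $u\ge\varepsilon$, put $\zeta=\kappa z/\tanh a\ge\kappa$. Convexity of $\operatorname{artanh}$ gives $2m\operatorname{artanh}z\ge2ma\zeta/\kappa\ge t\zeta/\mathsf E$. By (3) and Lemma A.1, for large $k$,
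$$
\log|\Phi|\ge t-O(\log t)>\log(2\sqrt k).
$$
Thus $A^2>kC^2$ on $[\varepsilon,\infty)$. This includes the zeros of $C$, where $\Phi$ has a pole of the same order and so $A\ne0$.

The range of each $u_j$ is compact. For small $\eta>0$, the polynomial $h=C^2+\eta$ therefore still satisfies $A^2>kh$ wherever $u_j\ge\varepsilon$. The polynomial
$$
p(u)=\prod_jh(u_j)\,\Big(\sum_j\frac{A(u_j)^2}{h(u_j)}-k\Big)
$$
is nonpositive on $H_0$ and positive on $H_1(\varepsilon)$. Its degree is at most
$$
2m+2kd\le2+2tk\Lambda(x)=(1+o(1))kL\Lambda(x).\qquad∎
$$

### B.3 An escape lemma

Call a nonzero real polynomial in $r$ variables a *separator* if it is nonnegative on $[-1,0]^r$ and nonpositive on the rest of $([-1,0]\cup[\varepsilon,\delta])^r$. If $p$ is as in Proposition 3.1, then $-p$ is a separator.

The next lemma says that a penalized separator has a near-maximizer with almost all coordinates far from zero.

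**Lemma B.1.** *Fix $\gamma\in(0,1/2)$. There is a $B_0(\gamma)$ such that the following holds for each fixed $B\ge B_0$ as $k\to\infty$. Let $n,r\ge1$ and $d'\ge0$ be integers. Put $b=a/\kappa$ and $S=B^2R$, and assume*
$$
0<\kappa\le1-\gamma,\qquad\sinh^2b\le\delta,\qquad0<t\le(1-\gamma)L,\qquad d:=t|\sigma|\in\mathbb N,
$$
$$
\max(nb,d')\le L/\gamma,\qquad1\le R\le B^{1/\gamma},\qquad r\ge k/L^2 .
$$
*Define $G=4^{d+d'}kn^2a^{-4}$ and*
$$
W(s)=t\int\log\Big(1+\frac s{b^2w^2}\Big)d\sigma(w)+d'\log\Big(1+\frac s{b^2S^2}\Big).
$$
*Let $Q$ be a separator in $r$ variables of degree at most $n$, and put*
$$
\|Q\|_W=\max_{v\in[-1,0]^r}Q(v)e^{-\sum_jW(|v_j|)}.
$$
*Suppose that some real polynomial $Q_1$ of degree at most $t/(2b\mathsf E)$ satisfies $|Q-Q_1|\le G^{-r}\|Q\|_W$ on $[-1,1]^r$.*

*Then there are $v\in[-1,0]^r$ and numbers $s_j\ge|v_j|$, with $s_j\ge(bR)^2$ for all but $o(r)$ indices, such that*
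$$
Q(v)e^{-\sum_jW(s_j)}\ge G^{-r}\|Q\|_W.\tag{4}
$$

*Proof.* Let $F(z)=Q(\sinh^2bz_1,\dots,\sinh^2bz_r)$. On the closed right half-plane, define
$$
h_0(z)=\exp\Big(-2t\int\log(1+z/w)\,d\sigma(w)\Big)(1+z/S)^{-2d'-2},\qquad h(z)=h_0(z)e^{-tz/\mathsf E}.
$$
We use three positive measures:

- $\nu$ on the imaginary axis, with density $|h(\mathrm iy)|=|h_0(\mathrm iy)|=e^{-W(b^2y^2)}/(1+y^2/S^2)$;
- $\mu$ on $[\kappa,1]$, with density $h$;
- $\xi$ on the line $\operatorname{Re}z=BR$, with density $|h_0|$.

The mass of $\nu$ is at most $\pi S$. The map $z\mapsto\sinh^2bz$ sends the imaginary axis onto $[-1,0]$ and $[\kappa,1]$ into $[\varepsilon,\delta]$. Put $Z=\int F\,d\nu^{\otimes r}$.

**Step 1: A lower bound on $Z$.** Restrict the integral to $0\le y_j\le\pi/(2b)$ and substitute $v_j=-\sin^2by_j$. Since $a\le b\le1$, we have $|dv_j|\le dy_j$, $b^2y_j^2\le2.5|v_j|$ and $1+y_j^2/S^2\le4/a^2$.

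Restrict further to a cube of side $a^2$ containing a point $\bar v$ that attains $\|Q\|_W$. On this cube, for every $w\ge\kappa$,
$$
1+y_j^2/w^2\le4\big(1+|\bar v_j|/(b^2w^2)\big).
$$
Applying (P2) in each coordinate gives
$$
Z\ge\Big(\frac{a^4}{16n^24^{d+d'}}\Big)^r\|Q\|_W=(k/16)^rG^{-r}\|Q\|_W>0.\tag{5}
$$

**Step 2: The sign constraints.** Let $f$ be a real polynomial in $\sinh^2bz$ of degree at most $t/(2b\mathsf E)$. Then $fh=O(|z|^{-2})$ in the right half-plane. Cauchy's formula at $w>0$ and at $-w$ gives
$$
f(w)h(w)=-\frac1\pi\int_{\mathbb R}\frac{y\,f(\mathrm iy)\operatorname{Im}h(\mathrm iy)}{w^2+y^2}\,dy .
$$
Integrating over $w\in[\kappa,1]$ yields $\int f\,d\mu=\int fc\,d\nu$, where the function $c$ does not depend on $f$ and $|c|\le1/2$.

The positive measures $(\nu+\mu)^{\otimes r}$ and $((1+c)\nu)^{\otimes r}$ therefore give the same integral to the function induced by $Q_1$. Each has mass at most $(2\pi S)^r$, and the second gives $F$ a nonnegative integral. By (5), for large $k$,
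$$
\int F\,d(\nu+\mu)^{\otimes r}\ge-2(2\pi S)^rG^{-r}\|Q\|_W\ge-Z .
$$
In this integral, $F\le0$ as soon as one coordinate lies in $[\kappa,1]$. Hence
$$
\int|F|\,d(\nu+\mu)^{\otimes r}=2Z-\int F\,d(\nu+\mu)^{\otimes r}\le3Z.\tag{6}
$$

**Step 3: A one-variable inequality.** Let $\nu_0$ be the restriction of $\nu$ to $|y|\le R$. Put $\rho=k^{\gamma/2-1}$ and $\beta=k^{-\gamma^2/24}$. We claim that every complex polynomial $f$ in $\sinh^2bz$ satisfies
$$
\rho\int|f|\,d\nu_0\le\int|f|\,d\mu+\rho\beta\int|f|\,d\xi.\tag{7}
$$
Define
$$
H(z)=\exp\Big(-t\int\log(1-z^2/w^2)\,d\sigma(w)\Big)(1-z^2/S^2)^{-d'-1}.
$$
Because $t|\sigma|$ is an integer, $H$ is even and analytic in the strip $|\operatorname{Re}z|<S$, off the slits $\pm[\kappa,1]$. On the imaginary axis it is the density of $\nu$. In the right half of the strip,
$$
\Big|\frac{H(z)}{h_0(z)}\Big|=\exp\Big(t\int\log\Big|\frac{w+z}{w-z}\Big|d\sigma\Big)\,\Big|\frac{S+z}{S-z}\Big|^{d'+1}.
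$$
Choose $B_0\ge8$ so large that $(t+3d'+3)/B\le\gamma^2L/24$ and $8/\gamma\le B^{1/\gamma}$. Lemma A.1 and the bound $\log\frac{1+s}{1-s}\le3s$ for $0\le s\le1/2$ give
$$
|H|\le e^th/\beta\ \text{ on }[\kappa,1],\qquad|H|\le|h_0|/\beta\ \text{ on }\operatorname{Re}z=BR.\tag{8}
$$

Next, let $\varphi(s)=s-(1+\kappa^2)/2+\sqrt{(s-\kappa^2)(s-1)}$, with the branch satisfying $\varphi(s)\sim2s$ at infinity. It is analytic and nonzero off $[\kappa^2,1]$. Its modulus is $(1-\kappa^2)/2$ on that interval, and lies between $|s|-1$ and $2|s|+2$ everywhere. Put
$$
A(z)=\big(4R^2/\varphi(z^2)\big)^l,\qquad l=\lfloor\gamma^2L/(12\log B)\rfloor.
$$
Then $|A|\ge1$ on the support of $\nu_0$, and
$$
|A|\le(8R^2/\gamma)^l\le k^{\gamma/4}\ \text{ on }[\kappa,1],\qquad|A|\le(8/B^2)^l\le B\beta^2\ \text{ on }\operatorname{Re}z=BR.\tag{9}
$$

The function $g=fHA$ is even and bounded in the slit strip $|\operatorname{Re}z|\le BR$, and is $O(|z|^{-2})$ at its ends. Its modulus is the same on both sides of each slit. Apply Cauchy's formula and pair $z$ with $-z$, which produces the kernel $2z/(z^2+y^2)$. This gives
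$$
|g(\mathrm iy)|\le\frac1\pi\int_\kappa^1\frac{2w|g(w)|}{w^2+y^2}\,dw+\frac1{\pi BR}\int_{\operatorname{Re}z=BR}|g|\,|dz| .
$$
Integrate over $|y|\le R$ and use (8) and (9):
$$
\int|f|\,d\nu_0\le2k^{1-3\gamma/4+\gamma^2/24}\int|f|\,d\mu+\beta\int|f|\,d\xi .
$$
This proves (7) for large $k$.

**Step 4: Using the total degree.** Fix a set $I$ of coordinates, and fix the values of all the others. For $y\in\mathbb R^I$, the function
$$
\zeta\mapsto e^{-2nb\zeta}F(\mathrm iy+\zeta\mathbf 1_I)\prod_{j\in I}h_0(\mathrm iy_j+\zeta)
$$
is bounded and analytic in the right half-plane, because $Q$ has total degree at most $n$. Bound its value at $\zeta=BR$ by its Poisson integral and integrate over $y$. As in the Plancherel–Pólya inequality, translation invariance gives
$$
\int|F|\,d\xi^{\otimes I}\le e^{2nbBR}\int|F|\,d\nu^{\otimes I}.\tag{10}
$$
The exponential factor is paid only once, whatever the size of $I$.

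Now apply (7) in each coordinate, expand over the coordinates that carry $\xi$, and use (10) and (6):
$$
\int F\,d(\nu+\rho\nu_0)^{\otimes r}\le\int|F|\,d(\nu+\mu+\rho\beta\xi)^{\otimes r}\le3Ze^{2nbBR}(1+\rho\beta)^r .
$$
Let $J=\#\{j:|y_j|\le R\}$ under the probability measure $F\,d\nu^{\otimes r}/Z$. The left side equals $Z\,\mathbb E(1+\rho)^J$. By Jensen's inequality,
$$
\mathbb EJ\le\frac2\rho(2nbBR+\log3)+2\beta r=O(Lk^{1-\gamma/2})+2\beta r=o(r).
$$
The event $J\le2\,\mathbb EJ$ has probability at least $1/2$. It therefore contains a point $y$ with
$$
F(\mathrm iy)e^{-\sum_jW(b^2y_j^2)}\ge\frac Z{2(\pi S)^r}.
$$
Take $v_j=-\sin^2by_j$ and $s_j=b^2y_j^2$. Then (4) follows from (5). ∎

### B.4 Proof of Theorem 3.2: the lower bound

Suppose that the bound fails. Then there are $c_0\in(0,1)$ and a sequence of pairs $(k,\varepsilon)$ with $k\to\infty$, each admitting a separator $q$ in $k$ variables of degree at most
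$$
n=\lfloor c_0kL\Lambda(x)\rfloor .
$$
Pass to a subsequence along which $x$ converges in $[0,\infty]$. Choose $\eta\in(0,1/3)$ with $c:=(1+8\eta)c_0<1$.

In each case below, $\kappa$ stays bounded away from $1$. We let $t$ be the least number that is at least $cL$ and makes $d=t|\sigma|$ an integer. Then $t=cL+O(1)$, and
$$
\frac t{2b\mathsf E}\ge\frac{ckL\kappa}{x\mathsf E}.\tag{11}
$$

**Case 1: $x\to\infty$ or $x\to0$.**

If $x\to\infty$, fix $\kappa\in[0.9,1)$ with $c\kappa/\mathsf E\ge c_0$. Then $\sinh^2b\le2\varepsilon\le\delta$, $d\asymp L$ and $n=o(kL)$.

If $x\to0$, take $\kappa=x\log(1/x)$. Then $b\to0$ and $|\sigma|\sim\Lambda(x)$.

In both situations, (2) and (11) give, for large $k$,
$$
n\le t/(2b\mathsf E),\qquad kd\ge(1+\eta)n,\qquad\log(kn/a)=O(d).
$$
Apply Lemma B.1 with $r=k$, $Q=Q_1=q$, $d'=0$ and $R=B$. Here $\log G=O(d)$, with a constant independent of $B$.

Whenever $s_j\ge(bB)^2$, we have $W(s_j)-W(s_j/B^2)\ge d\log(B^2/2)$. So (4) gives, for $0\le\zeta\le B^{-2}$,
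$$
0\le q(\zeta v)\le\|q\|_W\,e^{\sum_jW(s_j/B^2)}\le G^kq(v)(B^2/2)^{-(1-o(1))kd}.
$$
On the other hand, (P1) gives $0<q(v)\le(6B^2)^n\max_{0\le\zeta\le B^{-2}}q(\zeta v)$. Hence
$$
(1-o(1))\,kd\log(B^2/2)\le n\log(6B^2)+O(kd).
$$
Since $kd\ge(1+\eta)n$, this is false for a sufficiently large fixed $B$.

**Case 2: $x$ has a finite positive limit.** Now $n\asymp kL$ and $a\asymp1/k$. Fix a large constant $T\ge7/\eta$. Implicit constants are independent of $T$ unless they carry it as a subscript.

*Choosing a restriction.* Define $V$ by $V(0)=0$ and
$$
sV'(s)=\frac nk\min\Big\{\frac\eta T\log_+\frac s{a^2},\,3\Big\}.
$$
Let $u^*$ maximize $q(u)e^{-\sum_jV(|u_j|)}$ on $[-1,0]^k$, so that $q(u^*)>0$. Put $r=\lceil k/L^2\rceil$. Reorder the coordinates as $u^*=(v^*,u^\circ)$, where $v^*$ holds the $r$ coordinates of smallest absolute value. Define
$$
s_*=\max\{a^2,\max_j|v_j^*|\},\qquad d_0=s_*V'(s_*),\qquad Q(v)=q(v,u^\circ).
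$$
Then $Q$ is a separator in $r$ variables.

*Reducing the degree.* Multiplying a coordinate of $u^\circ$ by $\zeta\in[0,e^{-T}]$ lowers its penalty by at least $T(d_0-\eta n/k)$. Also, $rV(1)=O(k)\le n$ and $rd_0\le\eta n$ for large $k$. Maximality of $u^*$ therefore gives, for $v\in[-1,0]^r$ and such $\zeta$,
$$
0\le q(v,\zeta u^\circ)\le q(u^*)\exp\{n-T(kd_0-2\eta n)\}.
$$
Write $q(v,\zeta u^\circ)=\sum_{l=0}^n\zeta^lq_l(v)$, where $\deg q_l\le n-l$. Two applications of (P1) show that, on $[-1,1]^r$,
$$
|q_l|\le(36e)^ne^{-\eta Tn}q(u^*)\qquad\text{whenever }l<kd_0-3\eta n .
$$
Let $Q_1$ be the sum of the remaining $q_l$. Since $T\ge7/\eta$,
$$
\deg Q_1\le(1+3\eta)n-kd_0,\qquad|Q-Q_1|\le e^{-n}Q(v^*)\ \text{ on }[-1,1]^r.\tag{12}
$$
In particular $Q_1\ne0$, so $kd_0\le(1+3\eta)n\le2n$. By the definition of $V$, it follows that $s_*\le a^2e^{2T/\eta}$.

*Applying the escape lemma.* Put $m=(1+4\eta)n-kd_0\in[\eta n,(1+4\eta)n]$, and choose $\kappa$ so that
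$$
ckL\kappa/(x\mathsf E)=m .
$$
By (2), the required value of $\kappa/\mathsf E$ is at most $(1+4\eta)/(1+8\eta)$. It is also bounded away from zero. So $\kappa$ exists and lies in a compact subset of $(0,1)$ that does not depend on $T$. By the definition of $\Lambda$,
$$
kd\ge ckL|\sigma|\ge ckL\Lambda(x)-m\ge kd_0+4\eta n.\tag{13}
$$

Take $d'=\lceil8n/k\rceil$ and $B=e^{T/2}$, and define $R$ by $(bR)^2=s_*e^T$. Then $(bS)^2=s_*e^{3T}$, and $1\le R\le B^{1+2/\eta}$ for large $T$. The parameter conditions of Lemma B.1 thus hold with a $\gamma$ independent of $T$, and $B\ge B_0(\gamma)$ for large $T$.

Moreover, $\log G=O(L)$, $W(s_*)=O_T(L)$ and $rL=o(n)$. Hence, for large $k$,
$$
e^{-n}Q(v^*)\le G^{-r}e^{-rW(s_*)}Q(v^*)\le G^{-r}\|Q\|_W .
$$
By (11) and (12), the polynomial $Q_1$ meets the remaining condition. Let $v$ and $(s_j)$ be supplied by the lemma.

*Comparing the penalties.* Maximality of $u^*$ and monotonicity of $V$ give
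$$
Q(v)e^{-\sum_jV(s_j)}\le Q(v^*)e^{-\sum_jV(|v^*_j|)}.
$$
Put $\Delta=W-V$. Combining the last inequality with (4) yields
$$
\sum_j\big(\Delta(s_j)-\Delta(|v_j^*|)\big)\le r\log G=O(rL).\tag{14}
$$

We now bound the left side from below. On $[0,a^2]$, the function $\Delta=W$ increases from $0$. For $s\ge a^2$, we claim that
$$
s\Delta'(s)\ge\eta n/k-db^2/s.\tag{15}
$$
Indeed, $sW'(s)\ge d-db^2/s+d's/(s+b^2S^2)$. For $s\le(bS)^2$, inequality (13) gives $sV'(s)\le d_0+3\eta n/k\le d-\eta n/k$. For larger $s$, we have $sV'(s)\le3n/k\le d'/2-\eta n/k$.

Integrating (15) shows that each index with $s_j\ge s_*e^T$ contributes at least $\eta Tn/k-d/\kappa^2$ to (14). Each of the other $o(r)$ indices contributes at least $-d/\kappa^2-W(s_*)=-O_T(L)$. Therefore
$$
\eta Tn/k\le O(L)+o_T(L).
$$
Since $n/k\asymp L$, this is false for a sufficiently large fixed $T$. ∎

### B.5 Proof of Theorem 4.1

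As in Appendix B.1, the statistic exists exactly when some polynomial $p$, of degree at most $n_j$ in $\theta_j$, is nonpositive on $H_0$ and positive wherever $\max_jo_j\ge\Gamma$. Put $\Gamma_j=1/\lambda(n_j\tau)$.

We use the classical transformation of Jacobi and Zolotarev (Akhiezer, 1990). With $\kappa^2=\lambda(\tau)$, let $C_\tau(z)=\operatorname{cd}^2(\mathsf K(\kappa)z,\kappa)$. This is an even elliptic function of order two, with periods $2$ and $2\mathrm i\tau$. It has the following properties:

- its value lies in $[0,1]$ exactly when $\operatorname{Im}z\in2\tau\mathbb Z$;
- its value lies in $[1/\lambda(\tau),\infty]$ exactly when $\operatorname{Im}z\in\tau+2\tau\mathbb Z$;
- it maps $[0,\mathrm i\tau]$ onto $[1,1/\lambda(\tau)]$.

Hence $C_{n_j\tau}(n_jz)=\varphi_j(C_\tau(z))$ defines a real rational function $\varphi_j$ of degree $n_j$. With preimages taken on the Riemann sphere,
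$$
\varphi_j^{-1}[0,1]=[0,1],\qquad\varphi_j^{-1}[\Gamma_j,\infty]=[\Gamma,\infty],\qquad\varphi_j[1,\Gamma]=[1,\Gamma_j].
$$
Put $s_j=\varphi_j(o_j)$ and $y_j=s_j/(1+\eta s_j)$, where $\eta>0$. As a function of $\theta_j$, the quantity $y_j$ is rational of degree $n_j$ and has no pole on $[0,1]$. Let $D_j$ be its denominator in lowest terms, chosen positive on $[0,1]$.

**Sufficiency.** Suppose that $\sum_j1/\Gamma_j<1$, and take
$$
p=\prod_jD_j\cdot\sum_j\frac{y_j-1}{\Gamma_j}.
$$
This polynomial has the allowed degrees and is nonpositive on $H_0$. If $o_j\ge\Gamma$, then $y_j/\Gamma_j\ge1/(1+\eta\Gamma_j)$. All the $y_l$ are nonnegative, so $p>0$ for small $\eta$.

**Necessity.** For $\deg f\le n_j$, sum $f(\theta_j)/D_j(\theta_j)$ over the solutions of $y_j(\theta_j)=y$, with multiplicity. The sum is rational in $y$. Every pole of $f/D_j$ on the sphere is a pole of $y_j$ of at least the same order. The sum is therefore finite for finite $y$ and is $O(|y|)$ at infinity, so it is affine.

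Apply this operation to each variable of $p$. Then substitute $y_j=s_j/(1+\eta s_j)$ and multiply by $\prod_j(1+\eta s_j)$. The result is a multiaffine polynomial
$$
P(s)=\sum_Ic_I\prod_{j\in I}s_j .
$$
By the preimage identities, $P\le0$ on $[0,1]^k$ and $P>0$ on the rest of $\prod_j([0,1]\cup[\Gamma_j,\infty))$.

For nonempty $I$, send the coordinates in $I$ to infinity and set the others to zero. This shows $c_I\ge0$. Evaluating at $0$, at $\Gamma_j$ times the $j$th unit vector, and at $\mathbf 1$ now gives
$$
c_\emptyset\le0,\qquad c_{\{j\}}>|c_\emptyset|/\Gamma_j,\qquad\sum_jc_{\{j\}}\le|c_\emptyset| .
$$
Hence $c_\emptyset\ne0$ and $\sum_j1/\Gamma_j<1$.

For $k=2$, the identity $\lambda(\tau)+\lambda(1/\tau)=1$ turns the criterion into $n_1n_2\tau^2>1$. This is equivalent to $1-1/\Gamma>\lambda(\sqrt{n_1n_2})$. ∎

### B.6 Proof of Corollary 5.1

By negating the inputs and the output, we may replace AND by OR. The upper bound follows from Appendix B.2, applied to the rescaled block sums with $\varepsilon=2/(m-1)$. Subtracting a small constant makes both signs strict.

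For the lower bound, let $n$ be the threshold degree, so that $n=O(k\log k\log m)$. Symmetrization within blocks (Minsky and Papert, 1969) gives a polynomial $P$ of degree at most $n$ on $\{0,\dots,m\}^k$. After a change of sign, $P$ is positive when all coordinates are below $m/2$ and negative otherwise.

Let $I$ be an interval of length $2\ell$, where $\ell=C'n^2$ for a large absolute constant $C'$. If $\deg f\le n$ and $f\ge0$ on $I\cap\mathbb Z$, then (P3) gives
$$
\int_I\max(-f,0)\le2\int_I|f'|\le\tfrac12\int_I|f| .
$$
Thus $\int_If\ge0$. By Farkas' lemma, integration over $I$ agrees, on polynomials of degree at most $n$, with a nonnegative combination of evaluations at the integers in $I$.

It follows that the polynomial $u\mapsto\int_{[-\ell,\ell]^k}P(u+s)\,ds$ is positive on $[\ell,m/2-\ell]^k$ and negative on the rest of
$$
\big([\ell,m/2-\ell]\cup[m/2+\ell,m-\ell]\big)^k .
$$
After an affine change of variables, it is a separator with $\delta=1$ and $\varepsilon=O(n^2/m)$. Since $k^2\varepsilon\le k^4m^{-1+o(1)}$ and $m\ge k^5$, Appendix B.4 and (2) give
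$$
n\ge(1-o(1))\frac{k\log k}{\pi^2}\log\frac m{k^4}.\qquad∎
$$
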